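\documentclass[pre,aps,onecolumn,notitlepage,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}_0}
\newcommand{\T}{^\intercal}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}

\begin{document}

\title{Landscape Trivialization for the Perceptron with Structured Data:\\
The Optimal Sample Size and the Role of the Spectral Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many samples remove the spurious local minima of a perceptron that is trained on correlated Gaussian data, or that discriminates between two whitened classes with different covariances. Let $0=a_1\le a_2\le\dots\le a_d$ be the distances of the covariance eigenvalues from the spectral edge favored by the loss. We prove that the empirical loss typically has exactly two local minima, next to the two population minimizers, once the sample size exceeds a constant times $\sum_{i\ge2}a_i^{-2}+a_2^{-2}\log(1/a_2)+a_2^{-2}\log d$. With fewer than a constant times $\sum_{i\ge 2}a_i^{-2}$ samples, no estimator can locate these minimizers accurately. In particular, a number of samples proportional to the dimension can suffice even though the population Hessian has no gap.

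When the ratio $\beta$ of samples to dimension is fixed and large, the behavior is decided by the integral of $a^{-2}$ over the spectrum. If it converges, the complexity of local minima vanishes. If it diverges, then for one class and an even, non-quadratic activation the annealed complexity is positive at every large $\beta$. It decays as $\beta^{-3}$ for a square-root edge. In both cases we bound the test loss of all local minima. No hypothesis on random determinants is used.
\end{abstract}

\maketitle

\section{Introduction}

Local algorithms can train a non-convex model when its local minima are few, or when all of them are good. The usual explanation of why enough data should bring this about is that the empirical loss approaches the population loss and inherits its geometry. This explanation needs a population minimum that is stiff in every direction. With structured data the stiffness is set by differences between eigenvalues of the covariance, and in high dimension the smallest difference typically tends to zero.

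Tsironis and Moustakas \cite{TM} brought data structure into the landscape theory of the perceptron. They studied losses of the form
\begin{equation}\label{eq:L}
L(w)=\frac1m\sum_{\mu=1}^m\sigma_\mu(w\T\xi_\mu),\qquad w\in\mathbb S^{d-1},
\end{equation}
where the $\xi_\mu$ come from one correlated Gaussian class, or from two competing classes with different covariances. Under a hypothesis on the concentration of determinants, they obtained variational formulas for the annealed complexity of all critical points. The questions behind that work remained open. Which features of the covariance make the landscape simple or rough? How many of the critical points are minima? How well do these minima generalize?

We answer these questions for a typical sample. A direction with population curvature $a_i$ feels a random force of order $m^{-1/2}$, which displaces the minimizer by about $1/(a_i\sqrt m)$. The squared displacements add up to $m_*/m$, where
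\begin{equation}\label{eq:mstar}
m_*=\sum_{i\ge2}a_i^{-2}.
\end{equation}
This linear estimate says nothing about other minima. Moreover, at $m\asymp m_*$ the random part of the Hessian has norm of order $\sqrt{d/m}$, which can exceed $a_2$ by a power of $d$. We prove that $m_*$ nevertheless controls the global landscape. Up to a constant, and a logarithm when few eigenvalues dominate \eqref{eq:mstar}, the spurious minima disappear as soon as the learning problem is statistically solvable.

\section{Related Works}

The Kac-Rice method was extended to empirical risks by Maillard, Ben Arous and Biroli \cite{MBB}, and developed further in \cite{AMS,MS,MBoB}. The closest trivialization result is that of Montanari and Saeed \cite{MS}. For unconstrained single-index losses they give conditions under which the exponential growth rate of the number of minima vanishes at large $m/d$. Their estimates have errors $e^{o(d)}$. They therefore do not give the exact number of minima, and they cannot resolve a curvature that tends to zero. The exact number is given by the uniform convergence theory of Mei, Bai and Montanari \cite{MBM}. That approach approximates the Hessian to within its smallest eigenvalue, which here requires $m\gtrsim d/a_2^2$.

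Sums of inverse squared curvatures are familiar from disordered systems. They enter the Imry-Ma argument \cite{IM}, and they define the Larkin threshold of Gaussian landscapes in an anisotropic well with a gap \cite{Fyo,BBM}. They also decide whether the extreme eigenvectors of deformed Wigner and sample covariance matrices are localized \cite{LS,KLP}. The latter is the quadratic case of our problem, in which spurious minima cannot occur. The statistical lower bound below is due to Wahl \cite{Wahl} for one class, and we adapt his equivariance argument.

Our proof borrows three further ideas. The proximal change of variables appears in \cite{AMS,MS}. Fermionic duality formulas for characteristic polynomials are classical \cite{BH,ACK}. Combining non-degeneracy with a topological argument to count critical points is used for spin glasses in \cite{HS}. What is new is a Kac-Rice bound that is accurate on the scale of the softest modes. It rests on a second-moment estimate for determinants that loses only a constant factor and that also locates the edge of the Hessian spectrum.

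\section{Main Results}\label{sec:results}

Let $A$ be a symmetric $d\times d$ matrix with eigenvalues $0=a_1\le a_2\le\dots\le a_d\le1$ and orthonormal eigenvectors $v_i$. We write $w_i=v_i\T w$, and we identify scalars with multiples of the identity. There are $r$ classes. Class $j$ has $m_j$ samples, with $\sum_jm_j=m$, and a loss function $\sigma_j$. All samples are independent, and those of class $j$ have law $N(0,\Sigma_j)$, where
\begin{equation}
\Sigma_j=p_j+q_jA .
\end{equation}
A class quantity with subscript $\mu$ refers to the class of sample $\mu$. With $Z\sim N(0,1)$, the test loss is
\begin{equation}
\E L(w)=g(w\T Aw),\qquad g(t)=\sum_j\frac{m_j}m\,\E\,\sigma_j\big(\sqrt{p_j+q_jt}\,Z\big).
\end{equation}
We assume that, for some constant $K$:
\begin{itemize}
\item[(A1)] $r\le K$, and $1/K\le p_j+q_jt\le K$ for $t\in[0,1]$;
\item[(A2)] $\sigma_j\in C^3(\mathbb R)$, and $|\sigma_j'(0)|$, $\sup|\sigma_j''|$, $\sup|\sigma_j'''|$ are at most $K$;
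\item[(A3)] $g'(t)\ge1/K$ for $t\in[0,1]$.
\end{itemize}
By (A3), $\pm v_1$ minimize the test loss, and the Hessian there has eigenvalues $2g'(0)a_i$, $i\ge2$. No assumption is made on the $a_i$.

For $r=1$ this is the perceptron of \cite{TM} with an arbitrary well-conditioned covariance and a test loss that is monotone in $w\T\Sigma w$. For $r=2$ it includes the discriminating perceptron of \cite{TM} on whitened data. Indeed, any two covariances are affine functions of one matrix once the pooled covariance has been mapped to the identity \cite{FK}. There $\sigma_1\propto\sigma^2$ and $\sigma_2\propto(1-\sigma)^2$, and (A3) holds, for instance, for $\sigma(x)=1-e^{-x^2}$ and classes with a contrast of order one.

We denote by $\N$ the number of local minima of $L$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$. A subscript indicates a further dependence.

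\subsection{The Trivialization Threshold}

\begin{theorem}\label{th:triv}
Let $\eta_0>0$ and $a_2>0$, and suppose that
\begin{equation}\label{eq:cond}
m\ge C_{\eta_0}\big(m_*+a_2^{-2}\log m\big).
\end{equation}
With probability at least $1-C\exp(-c_{\eta_0}ma_2^2)$, the loss has exactly two local minima $w_\pm$. They satisfy $|w_\pm\mp v_1|\le\eta_0$, and the Hessian at each of them is at least $ca_2$. Gradient flow converges to one of them from almost every starting point.
\end{theorem}

Call an estimator $\hat w\in\mathbb S^{d-1}$ equivariant if rotating the data rotates the law of $\hat w\hat w\T$. A global minimizer of $L$, with ties broken uniformly, is an example.

\begin{theorem}\label{th:conv}
Every equivariant estimator satisfies $\E(1-\hat w_1^2)\ge\min(1/3,\,cm_*/m)$. Every estimator satisfies this bound for some rotation of $A$.
\end{theorem}

Thus the conclusion of Theorem~\ref{th:triv} requires $m\gtrsim m_*$. Since $a_2^{-2}\le m_*$, condition \eqref{eq:cond} is optimal up to a logarithm for every spectrum. It is optimal up to a constant whenever $m_*\gtrsim a_2^{-2}\log m_*$.

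\subsection{The Landscape Below the Threshold}

In Section~\ref{sec:regular} we define \emph{regular} points by three inequalities, and $\N^\circ$ denotes the number of regular local minima. For $m\ge Cd$ we have $\N^\circ=\N$ outside an event of probability $Ce^{-cm}$.

\begin{theorem}\label{th:gen}
There is $\epsilon=\epsilon(K)>0$ with the following property. Suppose that $\delta\in(0,1]$ satisfies
\begin{equation}\label{eq:adm}
\tr(A+\delta)^{-2}+\delta^{-2}\log m\le\epsilon m .
\end{equation}
Then $\E\N^\circ\le e^{m\delta^2/2}$. With probability at least $1-Ce^{-cm\delta^2}$ we have $\N\le e^{m\delta^2}$, and every local minimum $w$ satisfies
\begin{equation}\label{eq:gen}
g(w\T Aw)-g(0)\le C\Big(\delta+\frac1m\tr(A+\delta)^{-1}\Big).
\end{equation}
\end{theorem}

Now let $d\to\infty$ with $m/d\to\beta$, and let the spectral distribution of $A$ converge to $\nu$. Put $\mathcal I(\delta)=\int(a+\delta)^{-2}\nu(da)$. When $\mathcal I(0)=\infty$, let $\delta(\cdot)$ be the inverse function of $\mathcal I$. Let $\Psi_+$ and $\Psi_-$ be the upper and lower limits of $d^{-1}\log\E\N^\circ$.

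\begin{theorem}\label{th:glass}
(a) If $\mathcal I(0)<\infty$, then $\Psi_\pm=0$ for $\beta\ge C\,\mathcal I(0)$.

(b) If $\mathcal I(0)=\infty$, then $\Psi_+\le\beta\,\delta(c\beta)^2$ for $\beta\ge C$.

(c) Let $\mathcal I(0)=\infty$ and $r=1$, with $\sigma,p,q$ fixed. Suppose that
\begin{equation}\label{eq:AT}
p\,\E\sigma''(\sqrt pZ)^2>\E\sigma'(\sqrt pZ)^2 .
\end{equation}
Then $\Psi_-\ge c\beta\,\delta(C\beta)^2>0$ for all $\beta\ge C$, with constants that depend on $K,\sigma,p,q$.
\end{theorem}

By the Gaussian Poincar\'e inequality and its equality case, \eqref{eq:AT} holds for every even $\sigma$ that is not quadratic.

As an illustration, take $a_i=((i-1)/d)^{1/\alpha}$, so that $\nu([0,t])=t^\alpha$ and the gap is $d^{-1/\alpha}$. The sample sizes are as follows.
\begin{center}
\begin{tabular}{c|ccc}
 & necessary (Theorem \ref{th:conv}) & \ sufficient (Theorem \ref{th:triv})\ & uniform convergence\\ \hline
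$\alpha>2$ & $d$ & $d$ & $d^{1+2/\alpha}$\\
$\alpha=2$ & $d\log d$ & $d\log d$ & $d^2$\\
$\alpha<2$ & $d^{2/\alpha}$ & $d^{2/\alpha}\log d$ & $d^{1+2/\alpha}$
\end{tabular}
\end{center}
For $\alpha<2$ and under the hypotheses of (c), we get $\Psi_\pm\asymp\beta^{-\alpha/(2-\alpha)}$. This is $\beta^{-3}$ for the square-root edge $\alpha=3/2$. For every $\alpha>1$, the choice $\delta=1/\beta$ in \eqref{eq:gen} shows that all local minima have excess test loss $O(1/\beta)$, whereas uniform convergence gives $O(\beta^{-1/2})$.

\section{The Kac-Rice Formula at the Scale of the Soft Modes}

We fix $\eta>0$ small in terms of $K$ (and of $\eta_0$, for Theorem~\ref{th:triv}). We then fix $\epsilon>0$ small in terms of $\eta$. By Cauchy-Schwarz, \eqref{eq:adm} implies
\begin{equation}\label{eq:adm2}
d\le4\epsilon m,\qquad \tr(A+\delta)^{-1}\le2\epsilon m,\qquad \frac1{m\delta}\le\epsilon\delta .
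\end{equation}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\varphi_\Gamma$ for the density of $N(0,\Gamma)$. We use Bernstein's inequality, Gaussian concentration and the standard bound on the norm of a Gaussian matrix \cite{Ver}. We also use the following Chernoff bound. If $x\sim N(0,\Gamma/m)$ with $\|\Gamma\|\le C$, and $0\preceq W\preceq1$, then
\begin{equation}\label{eq:chi}
\Prob\big(x\T Wx\ge Cm^{-1}\tr W+t\big)\le e^{-cmt}.
\end{equation}

\subsection{Regular Points}\label{sec:regular}

For a unit vector $w$, let $P$ be the projection on $T=w^\perp$. Put
\begin{gather*}
u=PAw,\qquad\rho_j=w\T\Sigma_jw,\qquad y_\mu=w\T\xi_\mu,\qquad\Lambda_\mu=\sigma_\mu''(y_\mu),\\
\kappa_j=\frac1m\sum_{\mu\in j}y_\mu\sigma_j'(y_\mu),\qquad f_j=\frac1m\sum_{\mu\in j}\sigma_j'(y_\mu)^2,\qquad\kappa=\sum_j\kappa_j,\qquad\theta_0=\sum_j\frac{q_j\kappa_j}{\rho_j}.
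\end{gather*}
The Hessian on the sphere is the operator $H=\frac1m\sum_\mu\Lambda_\mu P\xi_\mu\xi_\mu\T P-\kappa$ on $T$. We call $(w,y)$ \emph{regular} if
\begin{equation}
w\T Aw\le\eta,\qquad|y|\le3K\sqrt m,\qquad\theta_0\ge1/K .
\end{equation}
At a regular point $\theta_0$, $\kappa_j$ and $f_j$ are bounded. Also $\sum_jf_j\ge c$, by Cauchy-Schwarz. Let $\Xi$ be the matrix with columns $\xi_\mu$.

\begin{lemma}\label{lem:reg}
If $d\le c_\eta m$, then with probability at least $1-Ce^{-c_\eta m}$ we have $\|\Xi\|\le3K\sqrt m$, we have $\theta_0\ge1/K$ for all $w$, and every local minimum is regular.
\end{lemma}

\begin{proof}
The norm bound is standard. Fix $\eta'>0$ and unit vectors $w,v$. The quantity $\theta_0$ and the first two Euclidean derivatives of $L$ along $v$ are averages of independent subexponential variables. Each is within $\eta'$ of its mean, except with probability $2e^{-c\eta'^2m}$. Under the norm bound, $\theta_0$ and the first derivative are $C$-Lipschitz in $w$. For the second derivative, choose $M=M(\eta')$ so that $\frac1m\sum_\mu(v\T\xi_\mu)^21\{|v\T\xi_\mu|>M\}\le\eta'$ with the same probability. The remaining terms are $CM^2$-Lipschitz in $w$. A union bound over a $1/4$-net for $v$ and a fine net for $w$ shows that $\theta_0$, the gradient and the Hessian are uniformly within $C\eta'$ of their means.

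Put $t=w\T Aw$. These means are $2g'(t)$, $2g'(t)u$ and $2g'(t)P(A-t)P+4g''(t)uu\T$. Here $|g''|\le C$ by (A2). Hence $\theta_0\ge1/K$ everywhere. At a local minimum, $|u|\le C\eta'$ and $P(A-t)P\succeq-C\eta'$. Since $(A-t)w=u$, it follows that $A-t\succeq-C\eta'$ on $\mathbb R^d$. As $a_1=0$, this gives $t\le C\eta'$.
\end{proof}

\subsection{The Density of the Gradient}

Given $y$, we have $\xi_\mu=\Sigma_\mu w\,y_\mu/\rho_\mu+x_\mu$. The $x_\mu\in T$ are independent centered Gaussian vectors, with covariance
\begin{equation}\label{eq:Gamma}
\Gamma_j=\Sigma_j-\Sigma_jww\T\Sigma_j/\rho_j=p_jP+q_jPAP-q_j^2uu\T/\rho_j .
\end{equation}
The spectrum of $\Gamma_j$ on $T$ lies in $[1/K,K]$. Let $e_j\in\mathbb R^{m_j}$ be the unit vector along $(\sigma_j'(y_\mu))_{\mu\in j}$, chosen arbitrarily if this vector vanishes. The matrix with columns $x_\mu$, $\mu\in j$, has the law of
\begin{equation}\label{eq:split}
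X_j(1-e_je_j\T)+\sqrt m\,\chi_je_j\T .
\end{equation}
Here $X_j$ has independent $N(0,\Gamma_j)$ columns, and $\chi_j\sim N(0,\Gamma_j/m)$ is independent of $X_j$. The gradient on the sphere is $\theta_0u+\sum_j\sqrt{f_j}\,\chi_j$. Its covariance is $S_w/m$, where $S_w=\sum_jf_j\Gamma_j$.

Let $p_{w,y}$ be the density of the gradient at $0$, and let $\Prob_{w,y}$ be the law conditioned on $y$ and on a vanishing gradient. This conditioning changes only the $\chi_j$. Each of them acquires the mean $-\sqrt{f_j}\,\theta_0\Gamma_jS_w^{-1}u$, and keeps a covariance at most $\Gamma_j/m$.

Let $\varphi_w(y)$ be the density of $y$. For measurable $\Phi\ge0$ supported on regular points, the Kac-Rice formula \cite{AW} reads
\begin{equation}\label{eq:KR}
\E\sum_{w\ \mathrm{critical}}\Phi=\int_{\mathbb S^{d-1}}dw\int dy\;\varphi_w(y)\,p_{w,y}\,\E_{w,y}\big[|\det H|\,\Phi\big].
\end{equation}
To justify it, note that where $\sum_jf_j>0$ the gradient is a submersion as a function of the $x_\mu$. The pairs $(w,\Xi)$ with vanishing gradient therefore form a $C^2$ manifold of dimension $dm$. Equation \eqref{eq:KR} is the area formula for the projection of this manifold on $\Xi$. By Sard's theorem, almost surely all these critical points are non-degenerate.

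\begin{lemma}\label{lem:dens}
Let $(w,y)$ be regular and $|s_j|\le1/(2K)$. Put
\[
h_\mu=y_\mu+s_\mu\sigma_\mu'(y_\mu),\qquad b_j'=\frac{\kappa_j+s_jf_j}{\rho_j},\qquad D'=\sum_jb_j'\Sigma_j-\kappa,\qquad S=\sum_jf_j\Sigma_j .
\]
Then
\begin{equation}\label{eq:dens}
\varphi_w(y)\,p_{w,y}\le C\,\varphi_w(h)\,\varphi_{S/m}(D'w)\,e^{m\sum_js_jb_j'} .
\end{equation}
If $r=1$, the reverse inequality holds with $C$ replaced by $c/\sqrt m$.
\end{lemma}

\begin{proof}
The matrices $S$ and $S_w+ww\T$ have spectra in $[c,C]$ and differ by bounded rank. Their determinants are thus comparable. We have
\[
\theta_0^2u\T S_w^{-1}u=\sup_{v\in\mathbb R^d}\Big(2\theta_0u\T v-v\T Sv+\sum_j\frac{f_j}{\rho_j}(v\T\Sigma_jw)^2\Big).
\]
Insert $(v\T\Sigma_jw)^2\ge2s_jv\T\Sigma_jw-s_j^2$, and use $\theta_0u+\sum_js_jf_j\Sigma_jw/\rho_j=D'w$. This gives
\[
\theta_0^2u\T S_w^{-1}u\ge(D'w)\T S^{-1}D'w-\sum_js_j^2f_j/\rho_j .
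\]
Combined with $\varphi_w(y)=\varphi_w(h)\exp\big(m\sum_j(s_j\kappa_j+s_j^2f_j/2)/\rho_j\big)$, this proves \eqref{eq:dens}. For $r=1$ the vector $v=S^{-1}D'w$ satisfies $v\T\Sigma w=s$. It is then a stationary point of both concave functions, so their suprema agree.
\end{proof}

The map $y\mapsto h$ is a diffeomorphism with Jacobian $\prod_\mu(1+s_\mu\Lambda_\mu)$. We show next that the determinant of the Hessian supplies exactly this factor.

\subsection{The Expectation of the Determinant}

This subsection concerns a general random matrix. Let $x_\mu\sim N(0,\Gamma_\mu)$ be independent in $\mathbb R^n$, with one covariance per class, and let the $\Lambda_\mu$ be real numbers. Assume that $n/m$, $r$, $\|\Gamma_j\|$ and $|\Lambda_\mu|$ are at most $K_0$, where $K_0\ge2$. Constants here depend only on $K_0$. Define
\[
B_j(s)=\frac1m\sum_{\mu\in j}\frac{\Lambda_\mu}{1+s\Lambda_\mu}.
\]
For an invertible real symmetric matrix $D$, put $s_j=\frac1m\tr\Gamma_jD^{-1}$ and $b_j=B_j(s_j)$. Put also $\tau_j=\max(|B_j'(s_j)|,1/K_0)$, and
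\begin{equation}
H_D=D-\sum_jb_j\Gamma_j+\frac1m\sum_\mu\Lambda_\mu x_\mu x_\mu\T,\qquad R_D=e^{-m\sum_js_jb_j}\det D\prod_\mu(1+s_\mu\Lambda_\mu).
\end{equation}
We call $D$ \emph{stable} if
\[
|s_\mu\Lambda_\mu|\le\tfrac12,\qquad\|D^{-1}\|_F^2\le K_0m,\qquad\sum_j\tau_j\|D^{-1}\Gamma_j\|_F^2\le\gamma_0m,\quad\text{where }\gamma_0=1-1/K_0 .
\]
Stability does not require $D$ to be positive.

\begin{lemma}\label{lem:det}
Let $D$ be stable. For a complex symmetric $\Theta$, put $F(\Theta)=\det(H_D+\Theta)\,e^{-\tr D^{-1}\Theta}/R_D$.

(a) We have $\E|F(\Theta)|^2\le C\exp(C\|D^{-1}\Theta\|_F^2)$.

\noindent Suppose moreover that $m\ge C$, $\|D^{-1}\|\le c\sqrt m$ and $0\le t\le1$.

(b) If $\det D<0$, then $\Prob(\lambda_{\min}(H_D)\ge t)\le Ce^{-cmt^2}$.

(c) If $D\succ0$ and $D+x$ is stable for all $x\ge0$, then $\Prob(\lambda_{\min}(H_D)\le-t)\le Ce^{-cmt^2}$ and $\E[\det H_D\,1\{H_D\succ0\}]\ge cR_D$.
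\end{lemma}

\begin{proof}
\emph{Duality.} Let $J$ be the antisymmetric $4\times4$ matrix with $J_{12}=J_{34}=1$ and no other entries above the diagonal. Let $E=\mathrm{diag}(1,1,0,0)$. Write $\det(H_D+\Theta)\det(H_D+\Theta')$ as a Berezin integral over four Grassmann vectors $\psi_1,\dots,\psi_4$. Sample $\mu$ contributes the factor $\exp\frac{\Lambda_\mu}m(z_1z_2+z_3z_4)$, where $z_a=x_\mu\T\psi_a$. By Wick's formula, its expectation is
\[
1+\frac{\Lambda_\mu}m(Q_{12}+Q_{34})+\frac{\Lambda_\mu^2}{m^2}(Q_{12}Q_{34}-Q_{13}Q_{24}+Q_{14}Q_{23})=\Pf\Big(J+\frac{\Lambda_\mu}mQ\Big),
\]
with $Q_{ab}=\psi_a\T\Gamma_\mu\psi_b$. Multiplication by $Q_{ab}$ is differentiation of $\exp\sum_{a<b}U_{ab}Q_{ab}$ at $U=0$. Introduce one antisymmetric $4\times4$ matrix $U^j$ per class. The expected product of the two determinants is then $\mathsf p(\partial_U/m)\,\mathsf q(U)|_{U=0}$, where
\begin{align*}
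\mathsf p(U)&=\prod_\mu\Pf(J+\Lambda_\mu U^\mu),\\
\mathsf q(U)&=\Pf\Big(\big(D-\sum_jb_j\Gamma_j\big)\otimes J+\Theta\otimes JE+\Theta'\otimes J(1-E)+\sum_j\Gamma_j\otimes U^j\Big).
\end{align*}

For any polynomials $\mathsf p,\mathsf q$ and any points $\mathsf s,\mathsf b$,
\[
\mathsf p(\partial/m)\,\mathsf q\,(0)=e^{-m\,\mathsf s\cdot\mathsf b}\;\E\big[\mathsf p(\mathsf s+\zeta')\,\mathsf q(\mathsf b+\zeta)\,e^{-m(\mathsf b\cdot\zeta'+\mathsf s\cdot\zeta)}\big].
\]
Here $\zeta_k=\varrho_kG_k/\sqrt m$ and $\zeta_k'=\bar G_k/(\varrho_k\sqrt m)$, the $G_k$ are independent standard complex Gaussians, and the $\varrho_k>0$ are arbitrary. The identity is immediate for exponentials, and it follows for polynomials by differentiation.

We take as coordinates the entries above the diagonal, with $\mathsf s^j=s_jJ$, $\mathsf b^j=b_jJ$ and $\varrho_j^2=\tau_j/\sqrt{\gamma_0}$. The definitions of $s_j$ and $b_j$ make the linear terms cancel, and we obtain
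\begin{equation}\label{eq:dual}
\E F(\Theta)F(\Theta')=\E\,\mathsf d(M_1)\,\mathsf d(M_2),\qquad\mathsf d(M)=\det(1+M)^{1/2}e^{-\tr M/2}.
\end{equation}
The square root is the Pfaffian that equals $1$ at $M=0$, and
\[
M_1=\bigoplus_\mu\frac{\Lambda_\mu}{1+s_\mu\Lambda_\mu}J^{-1}\zeta'^\mu,\qquad M_2=\sum_jD^{-1}\Gamma_j\otimes J^{-1}\zeta^j+D^{-1}\Theta\otimes E+D^{-1}\Theta'\otimes(1-E).
\]

\emph{Proof of (a).} The inequality $|1+z|e^{-\Re z}\le e^{|z|^2/2}$ and Schur's inequality for eigenvalues give $|\mathsf d(M)|\le\exp(\|M\|_F^2/4)$. Let $\mathsf G=\sum_j\|G^j\|_F^2$. The density of the $G^j$ is proportional to $e^{-\mathsf G/2}$. We have $\|M_1\|_F^2\le\sqrt{\gamma_0}\,\mathsf G$. By Cauchy-Schwarz and stability, the first sum in $M_2$ obeys the same bound. The integrand in \eqref{eq:dual} is therefore at most
\[
\exp\big(\tfrac12\gamma_0^{1/4}\mathsf G+C\|D^{-1}\Theta\|_F^2+C\|D^{-1}\Theta'\|_F^2\big),
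\]
which is integrable. Taking $\Theta'=\bar\Theta$ proves (a).

\emph{A window without eigenvalues.} We claim that there is $c_0>0$ with the following property. For every $\ell$, if $m$ is large and $\|D^{-1}\|/\sqrt m$ is small in terms of $\ell$, then with probability at least $c_0$
\begin{equation}\label{eq:window}
\det H_D/R_D\ge c_0\quad\text{and}\quad H_D\text{ has no eigenvalue in }[-\ell/\sqrt m,\ \ell/\sqrt m].
\end{equation}

It suffices to argue along a sequence with $m\to\infty$ and $\|D^{-1}\|=o(\sqrt m)$. Let $X(z)=F(z/\sqrt m)$, and take $\Theta=z/\sqrt m$, $\Theta'=z'/\sqrt m$. For fixed $G$, the matrices $M_1,M_2$ have bounded Frobenius norms and vanishing operator norms. Hence $\mathsf d(M_k)=\exp(-\frac14\tr M_k^2+o(1))$.

The sum $\tr M_1^2+\tr M_2^2$ is a quadratic form with bounded real coefficients, and we may assume that these converge. It splits into three forms: one in $z$ and the $12$ entries, the same form in $z'$ and the $34$ entries, and one in the remaining entries. The three groups of entries are independent. Apply dominated convergence to \eqref{eq:dual}, and to its $2\times2$ analogue for a single determinant. This gives
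\[
\E X(z)\to e(z),\qquad\E X(z)X(z')\to c_*\,e(z)e(z').
\]
Here $e(z)$ is an absolutely convergent Gaussian integral, so $e(z)=e(0)e^{-\alpha z^2}$ with $e(0)\ne0$. The number $e(0)$ stays real and nonzero when the quadratic form is scaled down to zero, so it is positive. By compactness of the set of coefficients, $e(0)\ge c$.

Together with (a), the Paley-Zygmund inequality gives $\Prob(X(0)\ge c)\ge c$. The limits above also show that $X(z)/e(z)-X(0)/e(0)\to0$ in $L^2$ for each complex $z$. By (a) and Cauchy's integral formula, this difference tends to zero in probability uniformly on $|z|\le\ell$. The claim follows.

\emph{Proof of (b) and (c).} Let $\lambda_*$ be the lower median of $\lambda_{\min}(H_D)$. Consider the underlying standard Gaussian matrix. Its norm is at most $C\sqrt m$ with probability $1-e^{-cm}$, and on this set $\lambda_{\min}(H_D)$ is $C/\sqrt m$-Lipschitz. Hence
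\[
\Prob(|\lambda_{\min}(H_D)-\lambda_*|\ge t)\le Ce^{-cmt^2},\qquad t\le1 .
\]
Choose $\ell$ so that this bound is less than $c_0/2$ at $t_0=\ell/(2\sqrt m)$.

If $\det D<0$, then \eqref{eq:window} gives $\lambda_{\min}(H_D)<0$ with probability at least $c_0$. So $\lambda_*\le t_0$, which proves (b).

In case (c), \eqref{eq:window} excludes $|\lambda_*|\le t_0$ for each of the matrices $H_{D+x}$. Their median is continuous in $x$ and positive for large $x$. Thus $\lambda_*>t_0$ at $x=0$. This gives the tail bound. It also shows that \eqref{eq:window} and $H_D\succ0$ hold together with probability at least $c_0/2$.
\end{proof}

\subsection{Integration Around the Sphere}

Fix $\delta$ satisfying \eqref{eq:adm}. For $\theta\in[1/(2K),C]$, put
\[
D=\theta(A+\delta),\qquad s_j=\frac1m\tr\Sigma_jD^{-1}\le C\epsilon .
\]
Define $h$, $b_j'$ and $D'$ as in Lemma~\ref{lem:dens}, and let $b_j=B_j(s_j)$.

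At a regular point, $\sum_jq_jb_j'=\theta_0+O(\epsilon)$ is a Lipschitz function of $\theta$. By the intermediate value theorem, we can choose $\theta\in m^{-2}\mathbb Z$ within $Cm^{-2}$ of this sum. Then
\begin{equation}\label{eq:type}
D'=\theta A-\omega+O(m^{-2})
\end{equation}
in operator norm, for a bounded $\omega\in m^{-2}\mathbb Z$. The numbers $\theta$, $\omega$ and the $f_j$ rounded up to $m^{-2}\mathbb Z$ form the \emph{type} of $(w,y)$. There are at most $m^C$ types.

Put $\Delta=\delta+|\omega|$ and $n=(\theta A-\omega)w$. We call a regular point \emph{good} if
\begin{align}
&\max_j|b_j-b_j'|\le\eta\Delta,\label{eq:g1}\\
&\sum_iw_i^2\,\frac{(\theta a_i-\omega)^2}{(a_i+\Delta)^2}\le\eta,\label{eq:g2}\\
&\sum_iw_i^2\,\frac{(\theta a_i-\omega)^2}{a_i+\Delta}\le\frac Cm\tr(A+\delta)^{-1}+\eta\Delta.\label{eq:g3}
\end{align}

\begin{proposition}\label{prop:KR}
Fix a type, and let $\mathcal Z=m^C\exp(C\sqrt\epsilon\,m\Delta^2)$. The expected number of regular critical points of this type that are not good is at most $\mathcal Ze^{-c\eta^2m\Delta^2}$. Suppose that $\mathcal E$ is an event with $\Prob_{w,y}(\mathcal E)\le\pi$ at all good points of this type. Then the expected number of good critical points of this type at which $\mathcal E$ occurs is at most $\mathcal Z\pi^{1/4}$.
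\end{proposition}

\begin{proof}
\emph{The determinant.} By \eqref{eq:split}, we can couple $\Xi$ under $\Prob_{w,y}$ to an unconditioned sample $\tilde\Xi$ so that $\Xi-\tilde\Xi$ has rank at most $2r$. Let $\tilde H=\frac1m\sum_\mu\Lambda_\mu\tilde\xi_\mu\tilde\xi_\mu\T-\kappa$ on $\mathbb R^d$, with the same $\Lambda_\mu$ and $\kappa$. Extend $H$ by $1$ in the direction $w$. Then $H-\tilde H$ has bounded rank, and its norm has bounded moments. Since $\|(\tilde H+\ii/m)^{-1}\|\le m$,
\[
|\det H|\le|\det(H+\ii/m)|\le|\det(\tilde H+\ii/m)|\,\big(1+m\|H-\tilde H\|\big)^C .
\]
Apply Lemma~\ref{lem:det}(a) with covariances $\Sigma_j$. The matrix $D$ is stable, because $\|D^{-1}\|_F^2\le C\epsilon m$. We have $\tilde H+\ii/m=H_D+\Theta$, where
\[
\Theta=D'-D+\sum_j(b_j-b_j')\Sigma_j+\ii/m,\qquad\|\Theta\|\le C(\Delta+|b-b'|).
\]
H\"older's inequality gives
\[
\E_{w,y}\big[|\det H|1_{\mathcal E}\big]\le m^C\,\Prob_{w,y}(\mathcal E)^{1/4}\,R_D\,\exp\Big(\tr D^{-1}(D'-D)+m\sum_js_j(b_j-b_j')+C\epsilon m(\Delta^2+|b-b'|^2)\Big).
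\]
Multiply this by \eqref{eq:dens}. All terms $ms_jb_j$ and $ms_jb_j'$ cancel, and the product in $R_D$ turns $dy$ into $dh$. Replacing $D'$ and $S$ by their rounded versions costs a constant factor. So the integrand of \eqref{eq:KR} is at most $m^Ce^{C\epsilon m\Delta^2}\Prob_{w,y}(\mathcal E)^{1/4}$ times
\begin{equation}\label{eq:factor}
\Big[e^{C\epsilon m|b-b'|^2}\varphi_w(h)\,dh\Big]\,\Big[\det D\;e^{\tr D^{-1}(\theta A-\omega-D)}\,\varphi_{S/m}(n)\,dw\Big],
\end{equation}
where $S$ now depends only on the type.

\emph{The first bracket.} Define $\phi_j$ by $\phi_j(x+s_j\sigma_j'(x))=\sigma_j'(x)$. Then
\[
b_j-b_j'=\frac1m\sum_{\mu\in j}\big(\phi_j'(h_\mu)-h_\mu\phi_j(h_\mu)/\rho_j\big).
\]
Under $\varphi_w(h)\,dh$ the summands are independent and subexponential. They are centered, by Gaussian integration by parts. At regular points $|b-b'|\le C$. By Bernstein's inequality the first bracket therefore integrates to at most $C$, uniformly in $w$. On the set where \eqref{eq:g1} fails, it integrates to at most $Ce^{-c\eta^2m\Delta^2}$.

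\emph{The second bracket.} Put $\lambda=\sqrt\epsilon\,\Delta$ and $\tilde n_i=|\theta a_i-\omega+\ii\lambda|\,w_i$. Since $S$ is diagonal in the basis $v_i$, we have $\varphi_{S/m}(n)\le e^{Cm\lambda^2}\varphi_{S/m}(\tilde n)$. At the cost of a factor $Cm$, replace the sphere by the shell $1\le|w|\le1+1/m$, and then by $\mathbb R^d$. Change variables from $w$ to $\tilde n$. The second bracket becomes the probability measure $\varphi_{S/m}(\tilde n)\,d\tilde n$, times at most
\[
Cm\,e^{C\epsilon m\Delta^2}\prod_i\frac{e^{z_i}}{|1+z_i+\ii\lambda_i|},\qquad z_i=-\frac{\omega+\theta\delta}{\theta(a_i+\delta)},\quad\lambda_i=\frac\lambda{\theta(a_i+\delta)}\ge c\sqrt\epsilon\,|z_i| .
\]
If $z_i\ge-1/2$, the $i$th factor is at most $e^{Cz_i^2}$. Otherwise it is at most $C/\sqrt\epsilon\le\exp(Cz_i^2/\sqrt\epsilon)$. Since $\sum_iz_i^2\le C\epsilon m\Delta^2$, the product is at most $\exp(C\sqrt\epsilon\,m\Delta^2)$.

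Finally, $|\tilde n_i|\ge|n_i|$, and this remains true in the shell. Apply \eqref{eq:chi} with $W=\Delta^2(A+\Delta)^{-2}$ and with $W=\Delta(A+\Delta)^{-1}$. In the first case $\tr W\le\epsilon m\Delta^2$. It follows that a failure of \eqref{eq:g2} or \eqref{eq:g3} gains a factor $Ce^{-c\eta m\Delta^2}$.
\end{proof}

\section{From Critical Points to Local Minima}

\subsection{The Sign of the Hessian}

\begin{lemma}\label{lem:sign}
Let $(w,y)$ be good. Then $\omega\ge-\delta$, and the following hold.

(i) If $\omega>\theta\delta/2$, then $\Prob_{w,y}(H\succeq0)\le Ce^{-c\eta m\Delta^2}$.

(ii) If $\omega\le\theta\delta/2$ and $\delta=a_2$, then $w_1^2\ge1-C\eta$ and $\Prob_{w,y}(\lambda_{\min}(H)\le c\delta)\le Ce^{-c\eta m\Delta^2}$.
\end{lemma}

\begin{proof}
If $\omega<-\delta$, then $\theta a_i-\omega\ge c(a_i+\Delta)$ for all $i$, which contradicts \eqref{eq:g2}.

\emph{Step 1: the terms of low rank are small relative to $A+\Delta$.} Let $v\in T$. By Cauchy-Schwarz, $|u|^2\le\eta$ and $(u\T v)^2\le\eta\,v\T Av$. By \eqref{eq:Gamma}, $\Gamma_jv-p_jv$ and $S_wv-(\sum_jf_jp_j)v$ have norm at most $C(v\T Av)^{1/2}$. So $S_w^{-1}\Gamma_jv$ is a bounded multiple of $v$ plus a vector with such a norm. Therefore $(v\T\E_{w,y}\chi_j)^2\le C\eta\,v\T Av$.

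By \eqref{eq:chi} and \eqref{eq:adm2}, the centered part $\tilde\chi_j$ of $\chi_j$ satisfies $\tilde\chi_j\T(A+\Delta)^{-1}\tilde\chi_j\le\eta$, except with probability $e^{-c\eta m\Delta^2}$. We condition on values of the $\chi_j$ for which this holds. As quadratic forms on $T$,
\begin{equation}\label{eq:Y}
Y:=C\Big(uu\T+\sum_j\chi_j\chi_j\T\Big)\preceq C\eta(A+\Delta).
\end{equation}

\emph{Step 2: comparison with centered matrices.} Let $\Xi_j$, $y_j$ and $\Lambda_j$ be the blocks of class $j$, with $\Lambda_j$ diagonal. Put $P_j=1-e_je_j\T$. Let $\Pi_j$ be the projection on the span of $y_j$ and $e_j$. By \eqref{eq:split}, for $v\in T$ we have $\Xi_j\T v/\sqrt m=z'+z''$. Here $z'=P_jX_j\T v/\sqrt m$, while $z''=\Pi_jz''$ and $|z''|^2\le C(u\T v)^2+2(\chi_j\T v)^2$. Moreover,
\[
\big|(z'+z'')\T\Lambda_j(z'+z'')-z'{}\T\Lambda_jz'\big|\le(K+1)|z''|^2+|\Pi_j\Lambda_jz'|^2 .
\]
If the constant in $Y$ is large enough, it follows that $H^-\preceq H\preceq H^+$, where
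\begin{equation}\label{eq:sandwich}
H^\pm=-\kappa\pm Y+\frac1m\sum_jX_j\Lambda_j^\pm X_j\T,\qquad\Lambda_j^\pm=P_j(\Lambda_j\pm\Lambda_j\Pi_j\Lambda_j)P_j .
\end{equation}
By rotation invariance of $X_j$, we may replace $\Lambda_j^\pm$ by the diagonal matrix of its eigenvalues. Lemma~\ref{lem:det} then applies on $T$, with covariances $\Gamma_j$. By interlacing, the corresponding functions satisfy $B_j^\pm=B_j+O(1/m)$ near $0$.

Put
\[
M^\pm=\theta PAP-\sum_j\frac{b_j'q_j^2}{\rho_j}uu\T\pm Y .
\]
These operators on $T$ lie between $\theta A-C\eta(A+\Delta)$ and $\theta A+C\eta(A+\Delta)$.

Let $\hat D$ be a symmetric operator on $T$ that equals $\theta PAP$ up to a term of bounded rank and a scalar $O(\Delta)$. Suppose that $\|\hat D^{-1}\|\le C/\delta$ and $\|\hat D^{-1}\|_F^2\le C\epsilon m$. Then $\hat D$ is stable. Extend it by $1$ in the direction $w$. By the resolvent identity, $\hat D^{-1}-D^{-1}$ is the sum of two terms. The first is $O(\Delta)\hat D^{-1}D^{-1}$, which has trace norm at most $C\epsilon m\Delta$. The second has bounded rank, and as the difference of the other matrices it has norm at most $C/\delta+C\epsilon m\Delta$. With \eqref{eq:adm2} this yields $|\frac1m\tr\Gamma_j\hat D^{-1}-s_j|\le C\epsilon\Delta$. Combining this with \eqref{eq:Gamma}, \eqref{eq:type} and \eqref{eq:g1}, we get
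\begin{equation}\label{eq:compare}
H^\pm=H_{\hat D}+M^\pm-\omega-\hat D+O(\eta\Delta)
\end{equation}
in operator norm, where $H_{\hat D}$ is built from $\Lambda^\pm$.

\emph{Step 3: proof of (i).} Here $\Delta\le C\omega$. The term $i=1$ of \eqref{eq:g2} gives $w_1^2\le C\eta$. By the same inequality, the modes with $\theta a_i\ge2\Delta$ carry a mass of at most $C\eta$. Let $w'$ be the projection of $w$ on the remaining modes with $i\ge2$, so that $|w'|^2\ge1/2$. The vector $v_1-w_1w'/|w'|^2$ lies in $T$. Normalizing it, we obtain a unit vector $v\in T$ with $v\T Av\le C\eta\Delta$. Take
\[
\hat D=M^+-\omega/2+\Delta(1-vv\T).
\]
Then $v\T\hat Dv\le-c\Delta$, while $\hat D\succeq c(A+\Delta)$ on $T\cap v^\perp$. By the min-max principle, $\hat D$ has one eigenvalue below $-c\Delta$, and its $(i+1)$st eigenvalue is at least $c(a_i+\Delta)$. So $\det\hat D<0$, and Step 2 applies. By \eqref{eq:compare}, $H\preceq H_{\hat D}-\omega/4$. Now use Lemma~\ref{lem:det}(b).

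\emph{Step 4: proof of (ii).} Here $\Delta\le C\delta$, and $\theta a_i-\omega\ge c(a_i+\Delta)$ for $i\ge2$. So \eqref{eq:g2} gives $1-w_1^2\le C\eta$. Its term $i=1$ then gives $|\omega|\le C\sqrt\eta\,\delta$. A unit vector $v\in T$ has $(v\T v_1)^2\le1-w_1^2$, and hence $v\T Av\ge\delta/2$. Therefore
\[
\hat D=M^--\omega-\theta\delta/4\succeq c(A+\delta)\quad\text{on }T .
\]
Step 2 applies, and $\hat D+x$ is stable for all $x\ge0$. By \eqref{eq:compare}, $H\succeq H_{\hat D}+\theta\delta/8$. Now use Lemma~\ref{lem:det}(c).
\end{proof}

\subsection{The Number and the Test Loss of the Minima}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
By \eqref{eq:adm}, $m^C\le e^{C\epsilon m\delta^2}$. Since $\epsilon$ is small in terms of $\eta$, the gains in Proposition~\ref{prop:KR} and Lemma~\ref{lem:sign} dominate $\mathcal Z$ and the number of types. So the expected number of regular local minima that are not good, or that have $\omega\notin[-\delta,\theta\delta/2]$, is at most $Ce^{-c_\eta m\delta^2}$.

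The other minima have $\Delta\le C\delta$. Their expected number is at most $\exp(C\sqrt\epsilon\,m\delta^2)$. Lemma~\ref{lem:reg} and Markov's inequality now give the bounds on $\N^\circ$ and $\N$. For these minima, $a_i\le C(\theta a_i-\omega)^2/(a_i+\Delta)+C\Delta$. Together with \eqref{eq:g3} and $g'\le C$, this gives \eqref{eq:gen}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:triv}]
By \eqref{eq:cond}, $\delta=a_2$ satisfies \eqref{eq:adm}. The previous proof and Lemma~\ref{lem:sign}(ii) give the following, except with probability $Ce^{-c_\eta ma_2^2}$:
\begin{equation}\label{eq:nondeg}
\text{every local minimum has }w_1^2\ge1-C\eta\ \text{ and }\ H\succeq ca_2 .
\end{equation}

To count the minima, we deform the loss into a quadratic one. Let $L_t$ be built from the same data and the functions
\[
t\,\sigma_j(x)+(1-t)\,q_jx^2/2,\qquad t\in[0,1].
\]
Assumptions (A2) and (A3) imply $\sum_j(m_j/m)q_j^2\ge c$. So all $L_t$ satisfy (A1)--(A3) with one larger constant. By a union bound and \eqref{eq:cond}, we may assume that \eqref{eq:nondeg} holds for all $t\in m^{-2}\mathbb Z\cap[0,1]$, and that $\|\Xi\|\le C\sqrt m$.

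The third derivatives of $L_t$ are then at most $C\sqrt m$. For consecutive grid values $t,t'$, the first two derivatives of $L_t-L_{t'}$ are at most $Cm^{-2}$. Also $a_2\ge m^{-1/2}$. Hence both $L_t$ and $L_{t'}$ have Hessian at least $ca_2/2$ on a geodesic ball of radius $c/m$ around each local minimum of $L_t$. In this ball $L_t$ has no other critical point, and $L_{t'}$ has a local minimum within distance $Cm^{-2}/a_2\le Cm^{-3/2}$ of the center.

This maps the local minima of $L_t$ injectively to those of $L_{t'}$, and it preserves the sign of $w_1$. The same holds with $t$ and $t'$ exchanged. So the number of minima of each sign does not depend on the grid value $t$. The loss $L_0$ is a quadratic form with non-degenerate minima, so it has exactly one minimum of each sign.

Finally, $\theta_0\ge1/K$ everywhere by Lemma~\ref{lem:reg}, so $\sum_jf_j>0$ everywhere. Hence $L$ is almost surely a Morse function on this event. Every trajectory of the gradient flow converges, and the stable manifolds of the other critical points have measure zero.
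\end{proof}

\subsection{Optimality of the Sample Size}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
Let $k_i=\E\hat w_i^2$. If $a_2=0$, then $k_1=k_2\le1/2$ by symmetry. Otherwise, rotate $A$ by an angle $t$ in the plane of $v_1$ and $v_i$. By equivariance, the derivative of $\E\hat w_1\hat w_i$ at $t=0$ is $\pm(k_1-k_i)$. The Fisher information for $t$ is
\[
\sum_j\frac{m_jq_j^2a_i^2}{p_j(p_j+q_ja_i)}\le Cma_i^2 .
\]
The Cram\'er-Rao inequality gives $(k_1-k_i)^2\le Cma_i^2\,\E\hat w_1^2\hat w_i^2$. Dividing by $a_i^2$ and summing,
\[
\sum_{i\ge2}(k_1-k_i)^2a_i^{-2}\le Cm(1-k_1).
\]
If $k_1\ge2/3$, the left side is at least $m_*/9$. This proves the first claim. Conjugating an arbitrary estimator by a uniformly random rotation makes it equivariant, which proves the second.
\end{proof}

\section{The Glassy Phase}

Parts (a) and (b) of Theorem~\ref{th:glass} follow from Theorem~\ref{th:gen}. For (a), every fixed $\delta\in(0,1]$ satisfies \eqref{eq:adm} when $d$ is large, and $\N^\circ\ge1$ with high probability. For (b), take $\delta=\delta(\epsilon\beta/2)$.

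For (c) we exhibit a set of pairs $(w,y)$ with exponentially large mass in \eqref{eq:KR}. We drop the class index and write $\lambda(a)=p+qa$. Constants may now depend on $\sigma,p,q$.

\subsection{A Tilted Measure for the Preactivations}

Let $(s,\rho,t)$ range over the box $\mathcal Q=[0,\ell]\times[p-\ell,p+\ell]\times[-\ell,0]$. Put $h=y+s\sigma'(y)$ and $\phi(h)=\sigma'(y)$, and let $\mathsf T(h)=\phi'(h)-h\phi(h)/\rho$. Let $\langle\cdot\rangle$ be the average in which $h$ has density proportional to $e^{t\mathsf T(h)}\varphi_\rho(h)$. Let $\mathcal H$ be the relative entropy of this law with respect to $N(0,\rho)$. Define
\begin{gather*}
f=\langle\sigma'(y)^2\rangle,\qquad\kappa=\langle y\sigma'(y)\rangle,\qquad b'=(\kappa+sf)/\rho,\qquad\theta=qb',\\
B(z)=\Big\langle\frac{\sigma''(y)}{1+z\sigma''(y)}\Big\rangle,\qquad\tau(z)=-B'(z),\qquad G_0=\langle\mathsf T\rangle=B(s)-b' .
\end{gather*}

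Let $\tau_0=\E\sigma''(\sqrt pZ)^2$ and $f_0=\E\sigma'(\sqrt pZ)^2$. Both are positive by (A3). At $t=0$, integration by parts shows that $\mathsf T$ has mean zero and variance $\langle\phi'^2\rangle+\langle\phi^2\rangle/\rho$. As $\ell\to0$, this variance tends to $V=\tau_0+f_0/p$. Uniformly on $\mathcal Q$ and for $z\in[0,\ell]$, we therefore have
\[
f\to f_0,\quad\tau(z)\to\tau_0,\quad\theta\to2g'(0),\quad G_0=(V+o(1))\,t,\quad\mathcal H=(1+o(1))\,G_0^2/(2V).
\]
We have $V>\tau_0$, and $p\tau_0>f_0$ by \eqref{eq:AT}. So we can fix $\ell$ such that, on all of $\mathcal Q$,
\begin{equation}\label{eq:margins}
\frac{(p-\ell)\tau_{\min}}f\ge1+c,\qquad\frac{G_0^2}{2\tau_{\max}}-\mathcal H\ge cG_0^2,\qquad G_0\le ct,\qquad\frac{q\kappa}\rho\ge\frac3{2K},\qquad\theta\ge c .
\end{equation}
Here $\tau_{\min}$ and $\tau_{\max}$ are the extreme values of $\tau$ on $[0,\ell]$. From now on $\beta$ is large in terms of $\ell$.

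\subsection{The Fixed Point Equations}

Since $\mathcal I(0)=\infty$, there is a unique $\delta'>0$ with
\begin{equation}\label{eq:norm}
\frac f\beta\int\frac{\lambda(a)}{\theta^2(a+\delta')^2}\,\nu(da)=1 .
\end{equation}
It is continuous on $\mathcal Q$, and $\delta'\ge\delta(C\beta)$. For $x\ge0$, put
\[
D_x(a)=\theta(a+\delta')+x\lambda(a),\qquad\mathsf s(x)=\frac1\beta\int\frac\lambda{D_x}\,d\nu,\qquad\gamma(x)=-\mathsf s'(x)=\frac1\beta\int\frac{\lambda^2}{D_x^2}\,d\nu .
\]
Let $\hat\rho=f\gamma(0)$. By \eqref{eq:norm} and Cauchy-Schwarz, $\mathsf s(0)\le C\beta^{-1/2}$ and $|\hat\rho-p|\le C\mathsf s(0)$. Define
\[
G(x)=G_0+B(\mathsf s(x))-B(\mathsf s(0))-x,\qquad\text{so that}\qquad G'(x)=\tau(\mathsf s(x))\gamma(x)-1 .
\]

We have $(\log\tau(\mathsf s(x)))'\le C\gamma$. By Cauchy-Schwarz, $(\log\gamma)'\le-2\gamma/\mathsf s$. As $\mathsf s$ is small, $G'$ is strictly decreasing, and it tends to $-1$. Also $D_x\le(1+Cx/\delta')D_0$, so \eqref{eq:margins} gives $G'\ge c$ on $[0,c\delta']$. Thus $G$ has a unique maximum at some $x_1>0$, and
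\begin{equation}\label{eq:M}
c\delta'\le G(x_1)-G_0\le C\beta^{-1/2},\qquad x_1\le C\beta^{-1/2}.
\end{equation}

Fix $\epsilon'>0$, much smaller than $\delta(C\beta)^2$. Consider the continuous map
\[
(s,\rho,t)\mapsto\big(\mathsf s(0),\ \hat\rho,\ t-G(x_1)+\epsilon'\big),
\]
with the last coordinate truncated to $[-\ell,0]$. It sends $\mathcal Q$ to itself, so it has a fixed point by Brouwer's theorem. By \eqref{eq:margins} and \eqref{eq:M}, $G(x_1)>\epsilon'$ when $t=0$, and $G(x_1)<0$ when $t=-\ell$. The truncation is therefore inactive, and at the fixed point
\begin{equation}\label{eq:fp}
G(x_1)=\epsilon',\qquad G_0\le-c\delta',\qquad G(x)=B(\mathsf s(x))-b'-x .
\end{equation}
We also have $D_0=b'\lambda-\kappa$. Indeed, the two sides differ by a constant, and both have mean $sf$ under the probability measure $f\lambda\,d\nu/(\beta D_0^2)$.

Choose $x_0>x_1$ so close to $x_1$ that $G(x_0)>0$ and $x_0\le2x_1$. Then $\tau(\mathsf s(x))\gamma(x)$ is bounded away from $1$, from below, for $x\ge x_0$.

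\subsection{The Lower Bound on the Complexity}

Let $d\to\infty$ with all these parameters fixed, and regard $D_x$ as the matrix $D_x(A)$. The symbol $o(1)$ denotes quantities that tend to zero, slowly enough where they define sets.

Let $\mathcal W$ be the set of unit vectors with $w\T\Sigma w=\rho+o(1)$ and $(D_0w)\T\Sigma^{-1}D_0w=f/\beta+o(1)$. Consider the Gaussian vector $v$ defined by $D_0v\sim N(0,f\Sigma/m)$. By \eqref{eq:norm} and the law of large numbers, $|v|\to1$ and $v/|v|\in\mathcal W$ with high probability. In polar coordinates this gives
\[
\int_{\mathcal W}\varphi_{f\Sigma/m}(D_0w)\,dw\ge e^{-o(m)}/\det D_0 .
\]
Let $\mathcal Y$ be the set of $h\in\mathbb R^m$ whose empirical distribution and second moment are within $o(1)$ of those of $\langle\cdot\rangle$. By a change of measure, $\int_{\mathcal Y}\varphi_w(h)\,dh\ge e^{-m\mathcal H-o(m)}$ for $w\in\mathcal W$.

All pairs in $\mathcal W\times\mathcal Y$ are regular. For them $w\T Aw\le C\beta^{-1/2}$, and the matrix $D'$ of Lemma~\ref{lem:dens} is $D_0+o(1)$. Define
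\[
\psi(x)=\frac1\beta\int\log D_x\,d\nu+\big\langle\log(1+\mathsf s(x)\sigma''(y))\big\rangle-\mathsf s(x)(b'+x).
\]
The reverse inequality in Lemma~\ref{lem:dens}, with the Jacobian of $y\mapsto h$, gives
\begin{equation}\label{eq:mass}
\int_{\mathcal W}dw\int_{h\in\mathcal Y}dy\;\varphi_w(y)\,p_{w,y}\ge\exp\big(-m[\psi(0)+\mathcal H]-o(m)\big).
\end{equation}

For the Hessian we use \eqref{eq:sandwich}. With one class, $\chi$ is a deterministic bounded multiple of $u$. So $Y$ has rank one, and $Y\preceq C\beta^{-1/2}A$ on $T$. Let $\kappa_m=\kappa+o(1)$ be the empirical value of $\kappa$, and take
\[
\hat D=(b'+x_0)\Gamma-\kappa_m-Y .
\]
This differs from $PD_{x_0}P$ by $o(1)$ and by a rank-one form that is bounded in absolute value by $C\beta^{-1/2}A$. Hence $\hat D\succeq c\delta'$, and the normalized traces and the normalized log-determinant of $\hat D$ converge to those of $D_{x_0}$.

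Conjugate by $\Gamma^{-1/2}$, so that the covariance becomes the identity. The stability sum for $\hat D+x\Gamma$, divided by $m$, is then $\tau(\mathsf s(x_0+x))\gamma(x_0+x)+o(1)$, uniformly in $x\ge0$. So Lemma~\ref{lem:det}(c) applies, with a constant $K_0$ that does not depend on $d$. By \eqref{eq:fp}, $H^--H_{\hat D}=(G(x_0)+o(1))\Gamma\succeq0$. The determinant is monotone on positive matrices, so
\begin{equation}\label{eq:detlow}
\E_{w,y}\big[\det H\,1\{H\succ0\}\big]\ge e^{-o(m)}R_{\hat D}=\exp\big(m[\psi(x_0)-\mathsf s(x_0)G(x_0)]-o(m)\big).
\end{equation}
Inserting \eqref{eq:mass} and \eqref{eq:detlow} in \eqref{eq:KR}, we find
\[
\Psi_-/\beta\ge\psi(x_0)-\psi(0)-\mathcal H-\ell\epsilon' .
\]

It remains to compare the gain with the cost $\mathcal H$. Differentiation gives $\psi'=-\gamma G$. Let $x_2\in(0,x_1)$ be the zero of $G$. On $[0,x_2]$ we have $G\le0$ and $\gamma=(1+G')/\tau\ge G'/\tau_{\max}$. Hence $\psi(x_2)-\psi(0)\ge G_0^2/(2\tau_{\max})$. On $[x_2,x_0]$ we have $0\le G\le\epsilon'$, so $\psi$ decreases by at most $\epsilon'\mathsf s(0)\le\ell\epsilon'$. By \eqref{eq:margins} and \eqref{eq:fp},
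\[
\Psi_-/\beta\ge cG_0^2-2\ell\epsilon'\ge c\,\delta(C\beta)^2 .
\]
This proves Theorem~\ref{th:glass}(c). \qed

\section{Conclusion - Discussion}

The effect of data structure on the minima of the perceptron loss is governed by one function of the spectrum, $\tr(A+\delta)^{-2}$. At a given sample size, the modes above the scale $\delta$ defined by \eqref{eq:adm} are stiff enough to be harmless. The logarithm of the number of minima is at most $m\delta^2$, and all of them satisfy the generalization bound \eqref{eq:gen}. When this scale falls below the gap, two minima remain. Within constants and at most one logarithm, this happens at the sample size at which the best direction first becomes identifiable. In the proportional regime, the borderline is a spectral density that vanishes linearly at the edge.

Several limits of these results should be kept in view. The constants are not sharp, and we do not know whether the logarithm in \eqref{eq:cond} can be removed. The lower bound on the complexity concerns the expected number of minima and a single class. We have not shown that a typical sample has exponentially many minima in that phase. Our covariances are affine functions of one matrix, so two unrelated classes are covered only after whitening. Finally, (A3) excludes test losses that are minimized at an intermediate value of $w\T Aw$, and we have not treated the teacher-student loss of \cite{TM}. Lemma~\ref{lem:det} does not require the covariances to commute, and may be useful for these extensions.

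\begin{thebibliography}{99}
\bibitem{TM} T. G. Tsironis and A. L. Moustakas, Landscape complexity for the empirical risk of generalized linear models: Discrimination between structured data, arXiv:2503.14403 (2025).
\bibitem{MBB} A. Maillard, G. Ben Arous, and G. Biroli, in \emph{Mathematical and Scientific Machine Learning} (PMLR, 2020), pp. 287--327.
\bibitem{AMS} K. Asgari, A. Montanari, and B. Saeed, arXiv:2502.01953 (2025).
\bibitem{MS} A. Montanari and B. Saeed, Topological trivialization in non-convex empirical risk minimization, arXiv:2602.14969 (2026).
\bibitem{MBoB} A. Maillard, T. Bonnaire, and G. Biroli, arXiv:2602.17779 (2026).
\bibitem{MBM} S. Mei, Y. Bai, and A. Montanari, Ann. Statist. \textbf{46}, 2747 (2018).
\bibitem{IM} Y. Imry and S.-k. Ma, Phys. Rev. Lett. \textbf{35}, 1399 (1975).
\bibitem{Fyo} Y. V. Fyodorov, Phys. Rev. Lett. \textbf{92}, 240601 (2004).
\bibitem{BBM} G. Ben Arous, P. Bourgade, and B. McKenna, Landscape complexity beyond invariance and the elastic manifold, arXiv:2105.05051 (2021).
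\bibitem{LS} J. O. Lee and K. Schnelli, arXiv:1310.7057 (2013).
\bibitem{KLP} J. Kwak, J. O. Lee, and J. Park, arXiv:1908.07444 (2019).
\bibitem{Wahl} M. Wahl, Van Trees inequality, group equivariance, and estimation of principal subspaces, arXiv:2107.08723 (2021).
\bibitem{BH} E. Br\'ezin and S. Hikami, Commun. Math. Phys. \textbf{223}, 363 (2001).
\bibitem{ACK} G. Akemann, T. Checinski, and M. Kieburg, arXiv:1509.03466 (2015).
\bibitem{HS} B. Huang and M. Sellke, arXiv:2308.09677 (2023).
\bibitem{FK} K. Fukunaga and W. L. G. Koontz, IEEE Trans. Comput. \textbf{C-19}, 311 (1970).
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018).
\bibitem{AW} J.-M. Aza\"{\i}s and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields} (Wiley, 2009).
\end{thebibliography}

\end{document}
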